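# The price of outliers in sampling algorithms for k-means clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Sabharwal and Sen used random sampling to $(1+\varepsilon)$-approximate $k$-means in linear time for fixed $k$ and $\varepsilon$. They remarked that sampling also handles a fraction $\gamma$ of outliers, if the algorithm may discard a fraction $(1+\mu)\gamma$. We study how far this can be pushed.

Under randomized Gap-ETH the slack $\mu$ cannot be removed: without it, even 2-means needs time $n^{\Omega(1/\sqrt\varepsilon)}$ in high dimension. The exponent need not grow with $k$, however. We give a randomized scheme with no slack that runs in time $2^{(k/\varepsilon)^{O(1)}}n^{1/\varepsilon+O(1)}d$.

With slack, the number of input points that must be read for large $n$ is
$$\tilde\Theta\Big(\frac{k}{\mu\gamma}\Big(\frac1\mu+\frac1{\varepsilon+\mu\gamma}\Big)\Big),$$
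for $k\ge4$, $\gamma\le1/10$ and small $\varepsilon,\mu$. This lower bound is unconditional and holds on the line. The upper bound holds in every dimension.

## 1. Introduction

The $k$-means problem asks for a set $K$ of $k$ centers minimizing $\Delta(P,K)=\sum_{p\in P}d(p,K)^2$, where $P$ is a multiset of $n$ points in $\mathbb R^d$. A few stray points can dominate this sum, so one often discards the $z$ points farthest from $K$. Let $\Delta^z(P,K)$ be the cost of the remaining points, and let $\Delta_k^z(P)$ be its minimum over $K$.

For $z=0$, Kumar, Sabharwal and Sen [17] gave a $(1+\varepsilon)$-approximation with running time $2^{(k/\varepsilon)^{O(1)}}nd$. In their closing remarks they observe that sampling also copes with outliers, provided that somewhat more of them are discarded. Accordingly, we call a set $K$ of at most $k$ centers an **$(\varepsilon,\mu)$-solution** for the outlier fraction $\gamma$ if
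$$\Delta^{(1+\mu)\gamma n}(P,K)\le(1+\varepsilon)\,\Delta_k^{\gamma n}(P).$$
We always assume $\gamma>0$ and $(1+\mu)\gamma<1$.

Their remark raises two questions. Does linear time survive as $\mu$ goes to zero? For positive $\mu$, how much of the input must be read?

### 1.1. Related work

Without outliers, a running time exponential in $(k/\varepsilon)^{1-o(1)}$ is necessary under suitable hypotheses [9, 16]. These bounds do not concern the exponent of $n$, which is 1 in that setting.

With exactly $z$ outliers, the sampling lemma of Inaba, Katoh and Imai [15] gives time $n^{O(k/\varepsilon)}d$. Agrawal et al. [1] give algorithms that are fixed-parameter tractable in $k$, $z$ and $\varepsilon$ together. Zhang, Huang and Feng [22] achieve time $n^2d((k+z)/\varepsilon)^{O(k/\varepsilon)}$. When $z$ is a constant fraction of $n$, we know of no earlier scheme for arbitrary dimension in which the exponent of $n$ is independent of $k$.

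Uniform sampling with outliers was analysed for $k$-median by Meyerson, O'Callaghan and Plotkin [19]. Grunau and Rozhoň [12] determined, up to logarithmic factors, the number of distance queries needed for $k$-means. Both results lose constant factors in the cost and in the number of outliers. The guarantees of Huang, Liu and Ding [13] have an additive error. The robust coresets of Huang et al. [14] have size depending on the doubling dimension and quadratically on $1/(\mu\gamma)$.

### 1.2. Our contributions

Assuming randomized Gap-ETH, we show that the linear time of [17] does not extend to an exact outlier budget. For $k=2$ and small $\varepsilon$, the exponent of the input size must be $\Omega(1/\sqrt\varepsilon)$. Linear time already fails at slack $\mu=n^{-C\sqrt\varepsilon}$, for a constant $C$ (Theorem 3.1).

Since $k$ small clusters can hide among the outliers, one might expect the exponent to be multiplied by $k$. We show that exponent $1/\varepsilon+O(1)$ suffices for every $k$ (Theorem 4.1), in place of the earlier $O(k/\varepsilon)$. We do not close the gap between $1/\sqrt\varepsilon$ and $1/\varepsilon$.

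Finally, we determine the number of points that must be read, up to a polylogarithmic factor and jointly in $k,\varepsilon,\mu,\gamma$, in the range stated in the abstract (Theorems 5.1 and 5.2). The dependence on $1/\varepsilon$ is at most linear. For $\varepsilon,\mu\in(0,1]$, our two upper bounds together find an $(\varepsilon,\mu)$-solution in time $2^{(k/\varepsilon)^{O(1)}}(\mu\gamma)^{-O(1/\varepsilon)}d$, independent of $n$.

## 2. Preliminaries

We allow fractional removal. For real $z\in[0,n)$, $\Delta^z(P,K)$ is the minimum of $\sum_p w_p\,d(p,K)^2$ over weights $w_p\in[0,1]$ that sum to $n-z$. Then
$$\Delta^z(P,K)=\max_{\tau\ge0}\Big(\sum_{p\in P}\min\{d(p,K)^2,\tau\}-z\tau\Big).\tag{1}$$
Indeed, every $\tau$ gives a lower bound, and equality holds when $\tau$ is the largest cost that receives positive weight.

### 2.1. Properties of centroids

Write $c(X)$ for the centroid of $X$ and $\Delta_1(X)=\Delta(X,c(X))$. For every point $y$,
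$$\Delta(X,y)=\Delta_1(X)+|X|\,\|y-c(X)\|^2.\tag{2}$$

**Lemma 2.1 ([15]).** For every $t\ge1$, some multiset of $t$ points of $X$ has a centroid $y$ with $|X|\,\|y-c(X)\|^2\le\Delta_1(X)/t$.

**Lemma 2.2 (Bhattacharya, Jaiswal and Kumar [7]).** Given $X$, $k$ and $\alpha\in(0,1)$, a randomized algorithm lists $2^{(k/\alpha)^{O(1)}}$ tuples of at most $k$ centers in time $2^{(k/\alpha)^{O(1)}}|X|d$. For each fixed partition of $X$ into at most $k$ parts $X_j$, with probability at least $1/2$ some listed tuple $(y_j)$ satisfies $\sum_j\Delta(X_j,y_j)\le(1+\alpha)\sum_j\Delta_1(X_j)$.

### 2.2. Properties of truncated distances

Let $\mathcal H_k$ be the class of functions $x\mapsto\min\{d(x,K)/r,1\}$ with $1\le|K|\le k$ and $r>0$. Both of our upper bounds use the next lemma. Its proof is a greedy span argument in the style of [4]. See [11] for related estimates in a bounded ball.

**Lemma 2.3.** Let $0<\eta\le1/2$.

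(a) On any $m\ge2$ points, $\mathcal H_k$ has an $\eta$-cover in the maximum norm of size $\exp(O(k\eta^{-2}\log m))$.

(b) Let $U$ be a finite nonempty multiset. A subfamily of $\mathcal H_k$ in which every two members satisfy $\frac1{|U|}\sum_{x\in U}|h(x)-h'(x)|>\eta$ has size at most $2^{(k/\eta)^{O(1)}}$.

*Proof.* (a) By taking minima, it suffices to treat a single center $c$. If none of the points is within $r$ of $c$, the function is identically 1. Otherwise, start a set $A$ with one such point.

Let $c'$ be the projection of $c$ onto the affine hull of $A$. While one of the points $x$ satisfies
$$|\langle x-c',c-c'\rangle|>\eta r\|x-c'\|,$$
add it to $A$ and update $c'$. Each step lowers $\|c-c'\|^2$ by more than $\eta^2r^2$, so there are at most $\eta^{-2}$ steps.

At the end, put $D(x)=(\|x-c'\|^2+\|c-c'\|^2)^{1/2}$. Then $|\|x-c\|^2-D(x)^2|\le2\eta rD(x)$, so $|\|x-c\|-D(x)|\le2\eta r$. Moreover,
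$$\min\{D(x)/r,1\}=\min\big\{\sqrt{u(x)^2+v^2},1\big\},$$
where $u(x)=\min\{\|x-c'\|/r,1\}$ and $v=\|c-c'\|/r\le1$.

Round $u$ and $v$ down to multiples of $\eta$. For fixed $A$, the rounded vector $u$ is coordinatewise monotone in $r$, so it takes at most $m/\eta+1$ values. This gives a $4\eta$-cover of size $m^{O(\eta^{-2})}$. Now rescale $\eta$.

(b) Suppose the subfamily has $N\ge2$ members. Any two differ by more than $\eta/2$ on at least an $\eta/2$ fraction of $U$. Hence, with positive probability, $O(\eta^{-1}\log N)$ random points of $U$ witness such a difference for every pair. An $\eta/4$-cover on these points has at least $N$ members. By (a), $\log N=O(k\eta^{-2}\log(2+\eta^{-1}\log N))$, which gives the bound. ∎

## 3. A lower bound for 2-means clustering with outliers

Randomized Gap-ETH [10, 18] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some constant fraction, randomized algorithms need time $2^{\Omega(N)}$ to distinguish satisfiable formulas from those in which every assignment violates that fraction of the clauses.

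The linear-size reductions of [20] transfer this to Max-Cut in bounded-degree graphs. For a graph with $N$ vertices and maximum degree at most $D$, let $B$ be the signed edge-vertex incidence matrix. Put $L=B^{\mathsf T}B/(2D)$, so that $0\preceq L\preceq I$. The hypothesis yields constants $D$, $c_0>0$ and $g\in(0,1)$ such that no randomized $O(2^{c_0N})$-time algorithm, given the graph and $\alpha\in[0,1]$, distinguishes between:

- **Yes:** some $a\in\{\pm1\}^N$ has $a^{\mathsf T}La\ge\alpha N$.
- **No:** every $a\in\{\pm1\}^N$ has $a^{\mathsf T}La\le(\alpha-g)N$.

**Theorem 3.1.** Assume randomized Gap-ETH. There are constants $c,C>0$ with the following property. Let $k=2$, let $\gamma=1/r$ for a fixed integer $r\ge3$, and fix a sufficiently small $\varepsilon>0$. With $d$ part of the input, no algorithm with success probability $2/3$ finds

(a) an $(\varepsilon,0)$-solution in time $O((nd)^{c/\sqrt\varepsilon})$;

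(b) an $(\varepsilon,\mu)$-solution, given $\mu\in(0,1]$, in time $O((nd/\mu)^{c/\sqrt\varepsilon})$; or

(c) an $(\varepsilon,n^{-C\sqrt\varepsilon})$-solution in time $O(nd)$.

The idea is to draw about $e^{\beta^2N/2}$ random vertices of the cube, for a small $\beta$. For any given sign vector $a$, they are likely to contain a cluster with centroid near $\beta a$. Centroids far from this form are shorter, because of the quartic term in the large deviation rate. A perturbation of the norm of order $\beta^2$ then selects the best cut. Using strict convexity to force sign vectors is familiar from hardness proofs for matrix norms [6].

*Proof.* Let $\beta=C_1\varepsilon^{1/4}\le1/2$, where the constant $C_1$ is chosen below. Asymptotic notation refers to $N\to\infty$. Define
$$\varphi(u)=\sum_{j\ge1}\frac{u^j}{2j(2j-1)},\qquad\text{so that}\qquad\varphi(x^2)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x).$$
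By the standard binomial estimate, the mean of $N$ random signs takes any attainable value $x$ with probability between $e^{-N\varphi(x^2)}/(N+1)$ and $e^{-N\varphi(x^2)}$.

Put $q=\lceil\sqrt{72D/g}/\beta\rceil$ and $\lambda=2D/q^2$. Then $\lambda\le g\beta^2/36$ and $\lambda=\Theta(\beta^2)$.

Draw $n_0=\Theta(N^3e^{N\varphi(\beta^2)})$ independent uniform vectors $x\in\{\pm1\}^N$. Map each one to $(x,Bx/q)$, and append $2DN-\|Bx\|^2$ coordinates equal to $1/q$ that no other point uses. Call the results *cube points*. Each has squared norm $(1+\lambda)N$. So if $S$ is a set of $N$ cube points whose vectors $x$ have mean $m$, then
$$\Delta_1(S)/N=(1+\lambda)N-F(m)-O(1),\qquad F(m)=\|m\|^2+\lambda\,m^{\mathsf T}Lm.\tag{3}$$
The $O(1)$ term is the squared norm of the mean of the private coordinates.

Set $z=n_0-N$ and $n=rz$. Complete $P$ with $n-n_0>z$ copies of the point that is $3N$ in a new coordinate and zero elsewhere.

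**Claim 3.2.** $\Delta_2^z(P)$ is the minimum of $\Delta_1(S)$ over sets $S$ of $N$ cube points.

*Proof.* Keeping $S$ and all the copies costs $\Delta_1(S)\le2N^2$. Conversely, every solution keeps at least one copy and at least $N$ cube points. A cluster containing both kinds of point costs at least $9N^2/2$. In an optimal solution, therefore, all kept cube points lie in one cluster, and $\Delta_1$ is monotone under inclusion. ∎

**Claim 3.3.** In the Yes case, with probability $1-o(1)$, some $S$ has $F(m)\ge\beta^2N(1+\lambda\alpha)-o(N)$.

*Proof.* Fix a witness $a$ and an attainable $\beta'=\beta+O(1/N)$. The expected number of drawn vectors with $\langle x,a\rangle=\beta'N$ is $\Omega(N^2)$, so with probability $1-o(1)$ there are at least $N$ of them.

The first $N$ of these are independent with mean $\beta'a$. Their average $m$ therefore has $\mathbb E\|m-\beta'a\|^2\le1$. So $\|m-\beta a\|\le N^{1/4}$ with probability $1-o(1)$, and then $F(m)=F(\beta a)+o(N)$. ∎

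**Claim 3.4.** In the No case, with probability $1-o(1)$, every $S$ has $F(m)\le\beta^2N(1+\lambda(\alpha-g/2))+o(N)$.

*Proof.* A fixed $S$ has mean $m$ with probability at most $\exp(-N\sum_i\varphi(m_i^2))$. There are at most $n_0^N$ sets and $(N+1)^N$ possible means. Thus, with probability at least $1-e^{-N}$, every $S$ satisfies
$$\sum_i\varphi(m_i^2)\le\ln n_0+\ln(N+1)+1=N\varphi(\beta^2)+O(\log N).$$

Choose $a\in\{\pm1\}^N$ with $a_im_i\ge0$, and put $v=m-\beta a$. We have $\varphi''\ge1/6$ and $1/2\le\varphi'(\beta^2)\le1$. Expanding $\varphi$ at $\beta^2$ gives
$$\|m\|^2-\beta^2N\le-\frac1{12}\sum_i(m_i^2-\beta^2)^2+O(\log N)\le-\frac{\beta^2}{12}\|v\|^2+O(\log N).$$
On the other hand,
$$m^{\mathsf T}Lm\le\beta^2(\alpha-g)N+2\beta\sqrt N\|v\|+\|v\|^2\le\beta^2(\alpha-g/2)N+\frac3g\|v\|^2.$$
The claim follows because $3\lambda/g\le\beta^2/12$. ∎

By (3) and the three claims, our bounds on $\Delta_2^z(P)$ in the two cases differ by a factor of at least $1+\lambda\beta^2g/5=1+\Omega(\beta^4)$. Choose $C_1$ so that this exceeds $1+3\varepsilon$.

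If $\mu z\le\varepsilon$, the slack removes at most an $\varepsilon$ fraction of one point. Hence $\Delta^{(1+\mu)z}(P,K)\ge(1-\varepsilon)\Delta^z(P,K)$. Evaluating $\Delta^z(P,K)$ for an $(\varepsilon,\mu)$-solution $K$ then distinguishes the two cases.

Each of $n$, $d$ and $z/\varepsilon$ is $2^{O(\sqrt\varepsilon N)}$. For small enough $c$, an algorithm as in (a), or as in (b) with $\mu=\varepsilon/z$, would therefore beat time $2^{c_0N}$.

For (c), replicate all points equally until the new size $n'$ first satisfies $(n')^{-C\sqrt\varepsilon}\le\varepsilon/z$. For each outlier fraction, this multiplies all costs by the same factor. Now $n'd=2^{O(N/C+\sqrt\varepsilon N)}$, which is below $2^{c_0N}$ when $C$ is large and $\varepsilon$ is small. ∎

## 4. An algorithm whose exponent does not depend on k

**Theorem 4.1.** Given $P$, $k$, an integer $0\le z<n$ and $\varepsilon\in(0,1)$, a randomized algorithm finds, with probability at least $0.9$, a set $K$ of at most $k$ centers with $\Delta^z(P,K)\le(1+\varepsilon)\Delta_k^z(P)$. Its running time is $2^{(k/\varepsilon)^{O(1)}}n^{1/\varepsilon+O(1)}d$.

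For every integer $t\ge1$, we obtain ratio $1+1/t+O(\varepsilon)$ in time $2^{(k/\varepsilon)^{O(1)}}n^{t+O(1)}d$. The theorem follows by taking $t=\lceil1/\varepsilon\rceil+1$ and using a small constant times $\varepsilon^2$ as the accuracy parameter.

### 4.1. Outline

Lemma 2.1 supplies $n^t$ candidates for each center, and we must avoid trying all $k$-tuples of them. Choosing centers independently is difficult for two reasons: they may compete for the same points, and they must serve the full quota of $n-z$ points.

We first choose a scale $T$ at which the optimum has enough spare points of cost at most $T$ to repair a small shortfall. Very dense regions, called *sites*, are counted exactly, and Lemma 2.2 supplies their centers. Random colors [2] keep different choices from using the same site.

Only a limited number of the points served by the optimum lie outside its sites. We handle them in rounds, maintaining a set $U$ of points already used. On $U$, Lemma 2.3 lets us guess how the optimal centers behave. Outside $U$, we choose greedily. In some round the newly used points barely meet the optimum, and that round succeeds. This use of rounds follows an idea of Badanidiyuru, Kleinberg and Lee [3] for coverage problems of bounded VC-dimension.

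### 4.2. The algorithm

Write $\mathrm{OPT}=\Delta_k^z(P)$. If $\mathrm{OPT}=0$, the $k$ most frequent points are optimal, so assume $\mathrm{OPT}>0$.

The algorithm tries all values $V=2^i\|p-p'\|^2>0$ with $p,p'\in P$ and $-1\le i\le\log_2(2n)$. For each, it tries all $T=V/2^j$ with $0\le j\le\log_2(n+1)$. It then sets
$$b=\frac VT,\quad\delta=\frac\varepsilon k,\quad\rho=\frac{\delta\sqrt T}{200k},\quad\Lambda=\frac V{\rho^2},\quad W=4k\Lambda,\quad\xi=\frac{\varepsilon b}W,\quad R=\Big\lceil\frac4\xi\Big\rceil.$$
Note that $\xi<1/3$ and $1/\xi=(k/\varepsilon)^{O(1)}$. For a set $C$ of centers, let $h_C(x)=\min\{d(x,C)/(3\sqrt T),1\}$.

For each pair $(V,T)$ the algorithm runs the two procedures below. The first step of **Prepare** resembles the greedy disk procedure of Charikar et al. [8].

> **Prepare**
>
> 1. While points remain, choose a remaining point (the *seed*) with the most remaining points within distance $2\rho$. Remove all remaining points within $4\rho$ of it. They form a *cell*. The cell is *big* if more than $2\Lambda$ of them are within $2\rho$ of the seed.
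> 2. Link two big cells if their seeds are within $22\rho$. A *site* is the union of the cells in a connected component.
> 3. For each site $Z$, fix one of its seeds $p_Z$. Let $Q_Z$ be the set of points of $P$ within $\sqrt T/2$ of $p_Z$. Apply Lemma 2.2 to $Q_Z$ with $\alpha=\delta/k$.
> 4. Create an *option* $(Z,C)$ for each nonempty subset $C$ of a tuple listed for $Z$. Create an option $(\emptyset,\{y\})$ for the centroid $y$ of each multiset of $t$ input points.
> 5. Color the sites independently. Each color $1,\dots,k$ has probability $\xi/(8k)$, and otherwise the site stays uncolored. Let $P'$ be the set of points in no colored site.

*Figure 1. Constructing the options.*

> **Select** (every guess is enumerated)
>
> 1. Guess $r\le k$, sizes $k_1,\dots,k_r$ with sum at most $k$, and budgets $B_1,\dots,B_r=O(V)$ that are multiples of $\delta V$. An option $(Z,C)$ is *eligible for $i$* if $|C|\le k_i$, $\Delta(Z,C)\le B_i$, and $Z$ is empty or has color $i$.
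> 2. Set $U=\emptyset$ and perform $R$ rounds. In each round, set $U_0=U$ and do the following for $i=1,\dots,r$.
>
>    (a) Partition the options eligible for $i$ into classes, so that within a class the functions $h_C$ differ by at most $\xi^2/(4kR)$ on average over $U_0$. Guess a class.
>
>    (b) Guess demands $n_0,\dots,n_R\in[0,W]$ that are multiples of $q=\lceil\xi W/(4k(R+1))\rceil$.
>
>    (c) Call $(Z,C)$ *feasible* if $P'\setminus U$ contains disjoint sets $A_0,\dots,A_R$ with $|A_\ell|=n_\ell$ and $d(x,C)^2\le\ell\xi T$ for all $x\in A_\ell$. Choose a feasible option in the class with $|Z|$ largest, and add its sets $A_\ell$ to $U$. If there is none, abandon the branch.
> 3. At the end of each round, record the union of the $r$ chosen sets of centers.

*Figure 2. Choosing among the options.*

The output is the recorded set $K$ with the smallest $\Delta^z(P,K)$.

### 4.3. Correctness and running time

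Let $O_j$ be the nonempty clusters of an optimal solution, and let $K^*$ be the set of their centroids $c_j$. Their union $I$ consists of $s=n-z$ points nearest to $K^*$, each in the cluster of a nearest center.

If $D$ is the largest cluster diameter, then $D^2/2\le\mathrm{OPT}\le nD^2$. So some trial has $\mathrm{OPT}\le V\le2\,\mathrm{OPT}$. Fix this $V$.

List the squared distances to $K^*$ as $a_1\le\dots\le a_n$, with the points of $I$ first, and put $a_{n+1}=\infty$. Let $e\ge0$ be the largest integer with $e\,a_{s+e}\le V$. Let $J$ consist of the first $s+e$ points, and call the points of $J\setminus I$ *spare*.

The number $T_0=\max\{a_{s+e},V/(e+1)\}$ lies in $[V/(n+1),V]$ and is at most $a_{s+e+1}$. Fix a trial with $T_0\le T\le2T_0$. Then points of $J$ have squared distance at most $T$ from $K^*$, and all other points have squared distance at least $T/2$. Also,
$$\Delta(J,K^*)\le2V,\qquad e\le2b,\qquad b\le e+1.\tag{4}$$

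Call a big cell *near* if its seed is within $25\rho$ of $K^*$, and call a site near if it contains a near cell. Let $\Omega$ be the set of points of $J$ that lie in no near site.

**Lemma 4.2.** There are at most $k$ near cells, and their seeds are within $3\rho$ of $K^*$. Near sites consist of near cells and are contained in $J$. Moreover, $|\Omega|\le W$.

*Proof.* The *core* of $c_j$ is the set of input points within $\rho$ of it. By (4), at most $2\Lambda$ points of $J$ lie in no core.

When a near cell is formed, more than $2\Lambda$ remaining points lie within $2\rho$ of its seed. They belong to $J$, since $27\rho<\sqrt{T/2}$, so one of them lies in a core. The seed is then within $3\rho$ of that core's center, and the cell removes everything that remains of the core. This can happen at most $k$ times.

A big cell linked to a near cell has its seed within $25\rho$ of $K^*$, so it is also near. Points of near cells are within $7\rho$ of $K^*$, so they lie in $J$.

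For a given core, consider the first cell that meets it and is not near, if there is one. Its seed is within $5\rho$ of $K^*$, so the cell is not big. The core has diameter at most $2\rho$. By the greedy choice of the seed, at most $2\Lambda$ points of the core remained at that moment. Hence $|\Omega|\le2\Lambda+2k\Lambda\le W$. ∎

**Lemma 4.3.** With probability at least $2^{-k}$ over Step 3 of **Prepare**, there are options $(Z_i,C_i)$, $1\le i\le r$, and a partition $\Omega=\Omega_1\cup\dots\cup\Omega_r$ with the following properties. Here $a(x)=d(x,C_i)^2$ for $x\in\Omega_i$.

(i) $\sum_i|C_i|\le k$, and the nonempty $Z_i$ are the near sites, each appearing once.

(ii) $a(x)\le4T$ for all $x\in\Omega$.

(iii) $\sum_i\Delta(Z_i,C_i)+\sum_{x\in\Omega\cap I}a(x)\le(1+1/t)\,\mathrm{OPT}+O(\varepsilon V)$.

*Proof.* Call $O_j$ *heavy* if $|O_j|\ge\theta$, where $\theta=\delta\Lambda/k=40000kb/\delta$. Say that $j$ is *attached* to a near site $Z$ if $O_j$ is heavy and meets $Z$.

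If $O_j$ meets a near cell, then $c_j$ is within $11\rho$ of its seed. Thus $j$ is attached to at most one site $Z$, and in that case $\|c_j-p_Z\|\le22k\rho\le\sqrt T/4$.

Fix a near site $Z$. We have $Q_Z\subseteq J$, because $\sqrt T/2+3\rho<\sqrt{T/2}$. Partition $Q_Z$ into sets $X_j$ according to the nearest center, consistently with the clusters $O_j$. By Lemma 2.2, (2) and (4), with probability at least $1/2$ some listed tuple satisfies
$$\sum_j|X_j|\,\|y_j-c(X_j)\|^2\le2\delta V/k.\tag{5}$$
Assume that this holds for every near site. For each attached $j$, let $c'_j$ be the point $y_j$ listed for its site.

Let $j$ be attached. Points of $O_j\setminus X_j$ are at distance at least $\sqrt T/4$ from $c_j$, so there are at most $16b$ of them. Points of $X_j\setminus O_j$ are spare, so there are at most $2b$ of them. All of these points are within $\sqrt T$ of $c_j$. Since $c_j=c(O_j)$ and $|X_j|\ge|O_j|/2$, we get
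$$|O_j|\,\|c(X_j)-c_j\|^2\le\frac{(36b)^2T}{|O_j|}\le\frac{\delta V}k.$$
Combining this with (5), over at most $k$ sites, gives
$$\sum_{j\text{ attached}}|O_j|\,\|c'_j-c_j\|^2\le10\delta V.$$
In particular, $\|c'_j-c_j\|^2\le10\delta V/\theta=10k\rho^2\le T$ for attached $j$.

For every other $j$, take $c'_j$ from Lemma 2.1 applied to $O_j$. Again $\|c'_j-c_j\|^2\le T$. By (2),
$$\sum_j\Delta(O_j,c'_j)\le(1+1/t)\,\mathrm{OPT}+10\delta V.\tag{6}$$

Form one option from each near site and its attached centers $c'_j$. Form an option $(\emptyset,\{c'_j\})$ for each unattached $j$. Assign each point of $\Omega$ to the option containing $c'_j$, where $c_j$ is its own nearest center. This gives (ii).

At most $2b+k\theta\le2\delta\Lambda$ points of $J$ are spare or belong to a cluster that is not heavy. Call them *stray*. A near cell has more than $2\Lambda$ points, so it meets a heavy cluster. Thus every near site has an attached center, which gives (i).

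It also follows that a stray point in a near cell is within $8\rho+7\rho$ of some $c_j$ attached to its site. Its squared distance from $c'_j$ is $O(k\rho^2)$. Together these points cost $O(k\delta\Lambda\rho^2)=O(\varepsilon V)$. All other terms in (iii) are accounted for by (6). ∎

Fix these options. With probability at least $\frac12(\xi/(8k))^k$, every nonempty $Z_i$ receives color $i$ and
$$|\Omega\setminus P'|\le\xi W/4.\tag{7}$$
Indeed, whatever colors the near sites receive, each point of $\Omega$ lies in a colored site with probability at most $\xi/8$, and Markov's inequality applies.

**Lemma 4.4.** If these events occur, **Select** records a set $K$ with $\Delta^z(P,K)\le(1+1/t)\,\mathrm{OPT}+O(\varepsilon V)$.

*Proof.* Follow the branch with these guesses.

- The size $k_i$ is $|C_i|$, and $B_i$ is $\Delta(Z_i,C_i)$ rounded up to a multiple of $\delta V$.
- The class is the one containing $(Z_i,C_i)$.
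- The demand $n_\ell$ is the number of $x\in(\Omega_i\cap P')\setminus U$ with $\lceil a(x)/(\xi T)\rceil=\ell$, rounded down to a multiple of $q$.

On this branch $(Z_i,C_i)$ is always feasible. So the chosen option $(Z'_i,C'_i)$ has $|Z'_i|\ge|Z_i|$ and $\Delta(Z'_i,C'_i)\le B_i$. Each round adds at most $W$ points to $U$, so $|U|\le RW$ throughout.

Different rounds add disjoint sets. Hence some round adds at most $W/R\le\xi W/4$ points of $\Omega$. Let $K$ be the set recorded in that round. We give each $x\in\Omega_i$ a *substitute* in $P'$, or declare it *lost*. Below, $U$ is the set at the start of turn $i$ in this round.

1. If $x\notin P'$, it is lost. By (7), this loses at most $\xi W/4$ points.
2. If $x\in U\setminus U_0$, it is lost. By the choice of the round, this loses at most $\xi W/4$ points.
3. If $x\in P'\setminus U$, match it with an unused point of $A_\ell$, where $\ell=\lceil a(x)/(\xi T)\rceil$. If none is left, it is lost. This loses at most $k(R+1)(q-1)\le\xi W/4$ points.
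4. If $x\in U_0$, it is its own substitute when $|h_{C'_i}(x)-h_{C_i}(x)|\le\xi$, and is lost otherwise. The two options lie in one class, so this loses at most $k\cdot\frac{\xi^2}{4kR}\cdot\frac{RW}{\xi}=\xi W/4$ points.

The substitutes are distinct, and each has squared distance at most $a(x)+15\xi T$ from $K$. In case 4 this holds because $h_{C_i}(x)\le2/3$, which gives $d(x,C'_i)\le\sqrt{a(x)}+3\xi\sqrt T$.

Let $f$ be the number of lost points. Then $f\le\xi W=\varepsilon b<e+1$, so $f\le e$.

Now keep the following points:

- all points of the sites $Z'_i$;
- the substitutes of points of $\Omega\cap I$;
- the substitutes of $f$ spare points, or of all spare points that have one if there are fewer than $f$.

The nonempty sites $Z'_i$ have different colors and avoid $P'$, so no point is counted twice. If $f$ spare substitutes are kept, they make up for the lost points of $I$. Otherwise all substitutes are kept, and we keep at least $|J|-f\ge s$ points. In either case we keep at least $s$ points. Their cost is at most
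$$\sum_iB_i+\sum_{x\in\Omega\cap I}a(x)+4Tf+15\xi TW.$$
Rounding the budgets costs at most $k\delta V=\varepsilon V$, and the last two terms total at most $19\varepsilon V$. Lemma 4.3(iii) completes the proof. ∎

*Proof of Theorem 4.1.* Repeating the algorithm $2^{(k/\varepsilon)^{O(1)}}$ times raises the success probability to $0.9$. Since $V\le2\,\mathrm{OPT}$, Lemma 4.4 gives the ratio.

There are $n^{O(1)}$ pairs $(V,T)$ and at most $n^t+2^{(k/\varepsilon)^{O(1)}}n$ options. In Step 2(a) of **Select**, use one class if $U_0$ is empty. Otherwise, greedily form a maximal family separated by more than half the allowed distance, and assign each option to a nearest member. By Lemma 2.3(b), there are $2^{(k/\varepsilon)^{O(1)}}$ classes.

Each demand has $(k/\varepsilon)^{O(1)}$ possible values, and there are at most $kR$ turns. So there are $2^{(k/\varepsilon)^{O(1)}}$ branches. Feasibility is tested by sorting distances. The total time is $2^{(k/\varepsilon)^{O(1)}}n^{t+O(1)}d$. ∎

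## 5. The number of points that must be read

In this section $\mu>0$. Write $\nu=\mu\gamma$ and
$$M=\frac k{\mu\gamma}\Big(\frac1\mu+\frac1{\varepsilon+\mu\gamma}\Big)=\frac{k\gamma}{\nu^2}+\frac k{\nu(\varepsilon+\nu)}.$$
The input is an array of points, which an algorithm may read adaptively.

### 5.1. The lower bound

**Theorem 5.1.** Let $k\ge4$, $\gamma\le1/10$, $0\le\varepsilon\le10^{-4}$ and $0<\mu\le10^{-4}$. For all sufficiently large $n$, an algorithm that finds an $(\varepsilon,\mu)$-solution with probability $2/3$ on every input of $n$ points in $\mathbb R$ must read $\Omega(M)$ points in the worst case.

The construction adapts the paired points of Bartlett, Linder and Lugosi [5].

*Proof.* Let $t=\lfloor(k-1)/3\rfloor$. We use two settings of the parameters, one for each term of $M$.

| Setting | $\gamma_0$ | $\theta$ | $w$ |
|---|---|---|---|
| A | $0$ | $20\mu$ | $\gamma/(1-\theta)$ |
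| B | $\gamma$ | $2000(\varepsilon+\nu)$ | $\nu/(100(\varepsilon+\nu))$ |

In both settings $\theta<1/2$. Put $p=w/t$. It suffices to show in each setting that more than $m=2\cdot10^{-5}/(p\theta^2)$ reads are needed.

At locations spaced 10 apart, place $\lfloor\gamma_0n\rfloor$ isolated input points, $k-3t\in\{1,2,3\}$ *anchors*, and $2t$ *dumbbells* indexed by $(i,s)\in[t]\times\{\pm1\}$. A dumbbell consists of the two positions at distance 1 from its location.

Choose $\sigma\in\{\pm1\}^t$ uniformly. Give each position of dumbbell $(i,s)$ mass $p(1+s\sigma_i\theta)$, and call the dumbbell *heavy* if $s=\sigma_i$ and *light* otherwise. The anchors share mass $1-\gamma_0-4w$ equally, so each has mass at least $p+0.09$. Apart from the isolated points, the entries of the array are drawn independently, with probabilities proportional to these masses. As $n\to\infty$, the fractions of the input at these positions converge to their masses in probability.

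Put a center on each anchor, two on each heavy dumbbell, and one on each light dumbbell. In setting A, put the single center on one position and discard the other. In setting B, put it at the midpoint and discard the isolated points. Thus, with probability $1-o(1)$,
$$\Delta_k^{\gamma n}(P)/n\le\Gamma+o(1),\qquad\Gamma=2(\gamma_0+w(1-\theta)-\gamma).$$

Now let $K$ be an $(\varepsilon,\mu)$-solution. Say that a center *serves* a location within distance 3 of it. Let $u$ be the number of unserved anchors, and let $X$ be the number of heavy dumbbells served by fewer than two centers.

Apply (1) with $\tau=2$. A dumbbell with mass $p'$ per position, served by $j$ centers, contributes at least $(2p'(2-j)_+-o(1))n$ to the sum. The numbers $(2-j)_+$ add up to at least $t-u$. At most $k$ isolated points are served. Hence
$$\Delta^{(\gamma+\nu)n}(P,K)/n\ge\Gamma-2\nu+0.18u+4\theta pX-o(1).$$
It follows that $0.18u+4\theta pX\le2\nu+\varepsilon\Gamma+o(1)$. In both settings $2\nu+\varepsilon\Gamma\le2.02\nu$ and $4\theta w\ge80\nu$. So $u=0$ and $X\le t/20$.

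Let $r=\lceil t/2\rceil$, and let $Y$ be the number of heavy dumbbells among the $r$ dumbbells served by the fewest centers, with ties broken by index. When $u=0$, all $r$ of these have fewer than two centers, so $Y\le X$. Success with probability $2/3$ therefore implies
$$\mathbb EY\le\tfrac23\cdot\tfrac r{10}+\tfrac r3+o(1)=0.4r+o(1).$$

Suppose that the algorithm reads at most $m$ points. Each new random entry is an independent sample. Flipping $\sigma_i$ changes its distribution by relative entropy
$$\frac{4p\theta}{1-\gamma_0}\ln\frac{1+\theta}{1-\theta}\le10p\theta^2.$$
Pinsker's inequality gives $\mathbb E\,\big|\mathbb E[\sigma_i\mid\text{reads}]\big|\le\sqrt{5mp\theta^2}\le0.01$. Hence $\mathbb EY\ge r/2-0.005t\ge0.49r$, a contradiction. ∎

### 5.2. The upper bound

We use a special case of Theorem 1 of Srebro, Sridharan and Tewari [21]. Let $\mathcal H$ be a class of $[0,1]$-valued functions whose Rademacher complexity on every sample of size $m$ is at most $\mathcal R$. With probability $0.9$ over $m$ independent samples, every $h\in\mathcal H$ satisfies
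$$\mathbb Eh^2\le\hat{\mathbb E}h^2+\sqrt{\lambda\,\hat{\mathbb E}h^2}+\lambda,\qquad\lambda=O(\mathcal R^2\log^3m+1/m),\tag{8}$$
where $\hat{\mathbb E}$ denotes the sample average.

For $\mathcal H_k$, Lemma 2.3(a) and Dudley's entropy integral, truncated at $m^{-1/2}$, give $\mathcal R=O(\sqrt{k/m}\,\log^{3/2}m)$. So $\lambda=O(k\log^6m/m)$.

**Theorem 5.2.** Let $0\le\varepsilon\le1$, $0<\mu\le1$ and $\alpha=(\varepsilon+\nu)/8$. For a large constant $C$, let $S$ consist of $m=\lceil CM\log^6(2M)\rceil$ independent uniform samples from $P$, and put $z'=\lceil(\gamma+\nu/4)m\rceil$. With probability at least $0.8$, every set $K$ of at most $k$ centers with $\Delta^{z'}(S,K)\le(1+\alpha)\Delta_k^{z'}(S)$ is an $(\varepsilon,\mu)$-solution for $P$.

*Proof.* Let $K^*$ be optimal for $P$, and put $v^*=\Delta^{\gamma n}(P,K^*)/n$.

We first bound the optimum on $S$. Take optimal weights $w_p$ for $K^*$ with $(\gamma+\nu/8)n$ outliers, and let $\tau$ be the corresponding maximizer in (1). Mark each sampled point $p$ with probability $1-w_p$. Let $Y$ be its cost if it is unmarked, and zero otherwise.

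Then $0\le Y\le\tau$, and (1) gives $\mathbb EY\le v^*-\nu\tau/8$. If $\tau v^*=0$, then $Y=0$. Otherwise, by Chebyshev's inequality, the sample average of $Y$ exceeds $(1+\alpha)v^*$ with probability at most
$$\frac{\tau v^*}{m(\alpha v^*+\nu\tau/8)^2}\le\frac2{\alpha\nu m}.$$
More than $z'$ points are marked with probability at most $128\gamma/(\nu^2m)$. Thus $\Delta_k^{z'}(S)/m\le(1+\alpha)v^*$ with probability at least $0.9$.

Next, assume (8). Take any $K$, and put $\hat v=\Delta^{z'}(S,K)/m$. For arbitrary $\tau>0$, let $h=\min\{d(\cdot,K)/\sqrt\tau,1\}$. Since $z'\le(\gamma+\nu/3)m$, (1) gives $\hat{\mathbb E}h^2\le\hat v/\tau+\gamma+\nu/3$. Hence
$$\mathbb Eh^2\le(1+\alpha)\frac{\hat v}\tau+\gamma+\frac\nu3+\Big(\frac\lambda\alpha+\sqrt{2\lambda\gamma}+\lambda\Big).$$
For large $C$, the last bracket is at most $\nu/6$. Since $\tau$ was arbitrary, (1) yields $\Delta^{(\gamma+\nu/2)n}(P,K)/n\le(1+\alpha)\hat v$.

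Finally, scaling down all the weights shows that discarding a further $\nu n/2$ points multiplies the cost by at most $1-\nu/2$. The resulting ratio is at most
$$(1+\alpha)^3(1-\nu/2)\le1+4\alpha-\nu/2\le1+\varepsilon.\qquad∎$$

Applying Theorem 4.1 to $S$, with accuracy $\varepsilon/8$, gives the following.

**Corollary 5.3.** For $\varepsilon,\mu\in(0,1]$, an $(\varepsilon,\mu)$-solution can be found with probability at least $2/3$ from $O(M\log^6(2M))$ uniform samples, in time $2^{(k/\varepsilon)^{O(1)}}(\mu\gamma)^{-O(1/\varepsilon)}d$.

## 6. Concluding remarks

Fix $k=2$, $\gamma=1/10$ and a small $\varepsilon$. For suitable constants $c$ and $C$, sublinear time is possible with slack $\mu=n^{-c\varepsilon}$, while under randomized Gap-ETH linear time is impossible with slack $n^{-C\sqrt\varepsilon}$. The main open problem is to locate the threshold between these values, and with it the best exponent for an exact outlier budget. We also do not know how many of the logarithmic factors in Theorem 5.2 are necessary.
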